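# An Exchange Argument for Regression Sensitivity Curves

Claude

*Autonomous unpublished manuscript*

We give a short proof of the functional central limit theorem and the simultaneous confidence band for the regression sensitivity curve. These are Theorems S2 and S3 of Konrad and Kuschnig (2026b), which we call the supplement. The proof pairs the population cutoff with the sample's retained set, and the sample cutoff with the population's retained set. The two resulting inequalities linearize the criterion in the sampling law, the regression inputs, the movement and the budget at once. They also make the supplement's density conditions unnecessary. Section 1 states the results and compares the proofs, and Section 2 contains the complete argument. Section 3 obtains the limit law of the tipping estimator from the same expansion.

## 1 Limit Theory for the Sensitivity Curve

### 1.1 Setup and assumptions

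Let $O_i=(x_i,y_i)$ be i.i.d. with law $P$. We write $Pf$ for an expectation and $P_Nf$ for a sample average. Put $Q=P[xx']$, and let $u=y-x'\beta$ be the linear projection residual, so that $P[xu]=0$. For a fixed contrast $a\ne0$, define

$$r=Q^{-1}a,\qquad \mu=a'r,\qquad Y=(r'x)u,\qquad Z=(r'x)^2/\mu .$$

Hats denote the same quantities computed from $\hat Q=P_N[xx']$ and the OLS coefficient $\hat\beta$. Thus $PY=P_N\hat Y=0$ and $PZ=P_N\hat Z=1$.

At a budget $p\in(0,1)$, let $k=\lfloor Np\rfloor$ and $p_N=k/N$. The population and fitted curves are

$$\delta(p)=\sup_{0\le D\le1,\;PD=p}\frac{P[YD]}{P[Z(1-D)]},\qquad \hat\delta(p)=\max_{|S|=k}\frac{P_N[\hat Y\mathbf 1_S]}{P_N[\hat Z\mathbf 1_{S^c}]}. \tag{1}$$

For an integrable score $U$, let $\mathrm T_p(U)$ be the integral of its quantile function over $(1-p,1)$. The criterion associated with (1) is

$$F(\lambda,p)=\mathrm T_p(Y+\lambda Z)-\lambda .$$

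Its fitted version $\hat F_N(\lambda,p)$ uses the empirical distribution of $\hat Y+\lambda\hat Z$.

We say that $U$ has a *regular cutoff* $\xi$ at $p$ if its $(1-p)$-quantile is unique and carries no mass:

$$P(U=\xi)=0,\qquad P(U\le\xi-\varepsilon)<1-p<P(U<\xi+\varepsilon)\quad\text{for all }\varepsilon>0. \tag{2}$$

Fix a compact interval $\mathscr P\subset(0,1)$, which may be a single point.

**Assumption 1** (Moments, retained variation and cutoff)**.**

*(a) $Q\succ0$, $P\|x\|^4<\infty$ and $P[\|x\|^2u^2]<\infty$.*

*(b) $\mathrm T_p(Z)<1$ for each $p\in\mathscr P$.*

*(c) For each $p\in\mathscr P$, the score $W=Y+\delta(p)Z$ has a regular cutoff $\xi(p)$ at $p$.*

Parts (a) and (b) follow from the supplement's standing assumptions, as recorded in its Section S3.1. Part (c) follows from its condition C2, a density that is continuous and positive at the cutoff. Its Assumption S3 therefore implies Assumption 1, as does its Assumption S1 when $\mathscr P$ is a point. We do not impose its uniform conditions U1 and U2.

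### 1.2 Uniform expansion and functional limit

Omitting the argument $p$, put

$$B=P[Z\mathbf 1\{W<\xi\}],\qquad m=P[x(r'x)\mathbf 1\{W\ge\xi\}],\qquad m_u=P[xu\mathbf 1\{W\ge\xi\}].$$

The complete score of the supplement's equations (S3)–(S4) is

$$\begin{aligned}
\Psi&=(W-\xi)_++p\xi-\delta Z-m'Q^{-1}xu-B\,(r'x)\,G'Q^{-1}x,\\
G&=\frac{\delta}{\mu}\,a+\frac1B\Big\{m_u+\frac{2\delta}{\mu}(m-a)\Big\}.
\end{aligned}\tag{3}$$

**Theorem 1** (Expansion and functional limit)**.** *Let Assumption 1 hold. With probability tending to one, all sample denominators in (1) are positive for all $p\in\mathscr P$. Uniformly on $\mathscr P$,*

$$\begin{aligned}
\hat F_N(\delta(p),p)-F(\delta(p),p)&=P_N\Psi(p)+o_p(N^{-1/2}),\\
\hat\delta(p)-\delta(p)&=P_N\Psi(p)/B(p)+o_p(N^{-1/2}).
\end{aligned}\tag{4}$$

*The weak limit of $\sqrt N(\hat\delta-\delta)$ in $\ell^\infty(\mathscr P)$ exists and is a tight centered Gaussian process with uniformly continuous paths. Its covariance is $P[\Psi(p)\Psi(q)]/\{B(p)B(q)\}$.*

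This is Theorem S2 under Assumption 1. At a single budget it gives Theorem S1 and Corollary S2.

### 1.3 Estimated margins and the simultaneous band

The band compares the curve with a margin $c$ through the gap $g=\delta-c$, estimated by $\hat g=\hat\delta-\hat c$. We keep the supplement's condition on the margin.

**Assumption 2** (Margin)**.** *There are a function $\varphi_c$ with $P\varphi_c=0$ and $P\varphi_c^2<\infty$, and fitted values $\hat\varphi_{c,i}$, such that*

$$\hat c-c=P_N\varphi_c+o_p(N^{-1/2}),\qquad P_N(\hat\varphi_c-\varphi_c)^2=o_p(1).$$

Let $S^*$ index the $k$ largest values of $\hat W=\hat Y+\hat\delta\hat Z$, with ties broken by index, and let $\hat\xi$ be the $k$-th largest value. Define $\hat B$ and $\hat\Psi$ by substituting fitted quantities throughout Section 1.2. In particular, replace $P$ by $P_N$, $p$ by $p_N$, and $\{W\ge\xi\}$ by $S^*$. Set

$$\varphi_g=\Psi/B-\varphi_c,\qquad \hat\varphi_g=\hat\Psi/\hat B-\hat\varphi_c,\qquad \sigma_g^2=P\varphi_g^2,\qquad \hat\sigma_g=\mathrm{sd}_N(\hat\varphi_g),$$

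where $\mathrm{sd}_N$ is the sample standard deviation with divisor $N$. With i.i.d. standard-normal multipliers $e_i$ independent of the data, write

$$\mathbb G_Nf=\sqrt N(P_N-P)f,\qquad \mathbb G_N^*f=N^{-1/2}\sum_{i=1}^Ne_i\{f(O_i)-P_Nf\}.$$

For $\alpha\in(0,1)$, let $\hat q$ be the $(1-\alpha)$-quantile of $\sup_p|\mathbb G_N^*\hat\varphi_g(p)|/\hat\sigma_g(p)$ given the data.

**Theorem 2** (Simultaneous band)**.** *Let Assumptions 1 and 2 hold. Then $\sqrt N(\hat g-g)$ converges weakly in $\ell^\infty(\mathscr P)$ to a tight centered Gaussian process $\mathbb G_g$ with covariance $P[\varphi_g(p)\varphi_g(q)]$. If also $\inf_{\mathscr P}\sigma_g>0$, then*

$$\mathbb P\Big(|\hat g(p)-g(p)|\le\hat q\,\hat\sigma_g(p)/\sqrt N\ \text{ for all }p\in\mathscr P\Big)\longrightarrow1-\alpha .$$

This is Theorem S3 under Assumption 1. A known margin corresponds to $\varphi_c=\hat\varphi_c=0$. At a single budget $\hat q=z_{1-\alpha/2}$, so the pointwise Wald intervals are included.

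### 1.4 Relation to earlier proofs

The supplement contains the only earlier proof of these theorems that we know. The table shows what replaces each part of it.

| Task | Supplement | This paper |
|---|---|---|
| Linearization | Separate arguments for the cutoff, the regression inputs and the root (Lemmas S2, S3, S5, Theorem S4) | One inequality (Lemma 1) and a Taylor expansion at a fixed retained set |
| Convergence of cutoffs and selected moments | Selection bounds and weighted uniform laws over VC classes (Lemmas S4, S5, Proposition S3) | Weak convergence in Euclidean space (Lemma 2) |
| Continuity in the budget | Danskin's theorem and the implicit function theorem (Lemma S1) | A sign change, then Lemma 2 again |
| Tightness and fitted multipliers | Donsker and conditional multiplier theorems, empirical covering numbers, Dudley's bound (Lemmas S6, S7) | One Hölder bound (Lemma 3) |
| Continuity of the limiting distribution | The density theorem of Tsirel'son (1976) | Conditioning on all but one Gaussian coordinate (Lemma 4) |

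Apart from basic weak convergence theory and the classical limit theorems, our only outside input is Morrey's inequality.

Several ingredients are borrowed. The root characterization of a ratio is due to Dinkelbach (1967), and the hinge representation of a tail integral to Rockafellar and Uryasev (2000). Evaluating one problem at the solution of another is the usual envelope argument, as in Shapiro (1991). The supplement uses it separately for cutoffs and for selected sets. We pair a cutoff from one problem with a set from the other, which allows all inputs to move together.

The supplement also observes that the fitted score depends on $S^*$ through finitely many coefficients, and uses Euler's relation to obtain $G'r=0$. Retained moment vectors and their continuity appear in the zonoid trimming of Koshevoy and Mosler (1997). Lemma 3 is a finite-dimensional form of the bound behind the theorem of Jain and Marcus (1975), in the spirit of Zinn (1977). Lemma 4 and its conditioning argument are classical; see Ylvisaker (1968). For a known score at a fixed budget, Zwingmann and Holzmann (2016) show that (2) can replace a density condition.

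## 2 Proofs for the Curve and the Band

Remainders $o_p(\cdot)$ and $O_p(\cdot)$ are uniform over $p\in\mathscr P$. We complete the probability space, so that suprema of Borel functions over Euclidean parameters are measurable.

### 2.1 Exchange inequality and local expansion

Let $X$ be any finite-dimensional function of the observation with $P\|X\|^2<\infty$, and consider linear scores $U=\omega'X$. A *rule* at budget $p$ is a retention weight $R\in[0,1]$ with $PR=1-p$. It is a *threshold rule* with cutoff $\xi$ if

$$\mathbf 1\{U<\xi\}\le R\le\mathbf 1\{U\le\xi\}.$$

Splitting the mass at a $(1-p)$-quantile always gives such a rule. Every weight $R\in[0,1]$ satisfies

$$(\xi-U)_+\ge(\xi-U)R, \tag{5}$$

with equality for a threshold rule with cutoff $\xi$. Taking expectations shows that threshold rules minimize $P[UR]$ at their budget. If $M=P[XR]$ is the *retained moment* of a threshold rule, then

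$$A(\omega,p):=\mathrm T_p(U)-PU=-\omega'M=\max_{0\le R\le1,\;PR=1-p}\{-P[UR]\}. \tag{6}$$

The same definitions under $P_N$, with one weight per observation, give $A_N(\omega,p)$.

**Lemma 1** (Exchange inequality)**.** *Let $(\xi,M)$ be the cutoff and retained moment of a threshold rule for $(P,\omega,p)$. Let $(\tilde\xi,\tilde M)$ be those of a threshold rule for $(P_N,\tilde\omega,\tilde p)$. With $h=(\xi-\omega'X)_+$ and $\tilde h=(\tilde\xi-\tilde\omega'X)_+$,*

$$\begin{aligned}
A_N(\tilde\omega,\tilde p)-A(\omega,p)&\le(P_N-P)h-(\tilde\omega-\omega)'\tilde M+\xi(\tilde p-p),\\
A_N(\tilde\omega,\tilde p)-A(\omega,p)&\ge(P_N-P)\tilde h-(\tilde\omega-\omega)'M+\tilde\xi(\tilde p-p).
\end{aligned}\tag{7}$$

*Proof.* Apply (5) to $h$, first with the population rule and then with the sample rule:

$$Ph=\xi(1-p)-\omega'M,\qquad P_Nh\ge\xi(1-\tilde p)-\omega'\tilde M .$$

Subtract, and use $A=-\omega'M$ and $A_N=-\tilde\omega'\tilde M$. This gives the first inequality. Interchanging the two problems gives the second. □

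The next two lemmas show that the bounds in (7) agree to first order.

**Lemma 2** (Continuity of threshold rules)**.** *Suppose $\omega'X$ has a regular cutoff $\xi$ at $p$, and put $M=P[X\mathbf 1\{\omega'X<\xi\}]$. Let $(\omega_j,p_j)\to(\omega,p)$. Suppose the law of $X$ under $P_j$ converges weakly to its law under $P$, with $\sup_jP_j\|X\|^2<\infty$. Then any threshold rules for $(P_j,\omega_j,p_j)$ satisfy $(\xi_j,M_j)\to(\xi,M)$.*

*Proof.* The law of $\omega_j'X$ under $P_j$ converges to that of $\omega'X$ under $P$. For each $\varepsilon>0$, (2) and the portmanteau theorem give, for large $j$,

$$P_j(\omega_j'X\le\xi-\varepsilon)<1-p_j<P_j(\omega_j'X<\xi+\varepsilon).$$

Hence $\xi_j\to\xi$. It follows that $(X,\omega_j'X-\xi_j)$ converges in law to $(X,\omega'X-\xi)$, whose last coordinate is almost surely nonzero. Ties therefore have vanishing probability, and $XR_j$ converges in law to $X\mathbf 1\{\omega'X<\xi\}$ by continuous mapping. Bounded second moments give convergence of the means. □

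Put $V=(1,X')'$ and $L=2\|V\|$. For $\gamma=(\gamma_1,\gamma_2)\in\mathbb R^n$, define

$$f_\gamma=(\gamma_1'V)_++\gamma_2'V .$$

Then $f_0=0$, and $\gamma\mapsto f_\gamma$ is $L$-Lipschitz. For a ball $K$ centered at zero, let $|\phi|_K$ be the supremum of $|\phi(\gamma)-\phi(\tilde\gamma)|/\|\gamma-\tilde\gamma\|^{1/2}$ over distinct points of $K$. Write $\mathbb E_e$ for expectation over the multipliers.

**Lemma 3** (Hölder bound)**.** *There is a constant $C$, depending only on $n$ and $K$, such that*

$$\mathbb E\,|\mathbb G_Nf_\bullet|_K\le C(PL^2)^{1/2},\qquad \mathbb E_e\,|\mathbb G_N^*f_\bullet|_K\le C(P_NL^2)^{1/2}.$$

*Proof.* Morrey's inequality with exponent $2n$ (Evans and Gariepy, 1992, Section 4.5.3) states that every Lipschitz function $\phi$ on $\mathbb R^n$ satisfies

$$|\phi|_K^{2n}\le C\int_{2K}\|\nabla\phi(\gamma)\|^{2n}\,d\gamma .$$

Take $\phi=N^{-1/2}\sum_ie_i\phi_i$ for fixed $L_i$-Lipschitz functions $\phi_i$. At almost every $\gamma$, each coordinate of $\nabla\phi$ is centered normal with variance at most $s^2=N^{-1}\sum_iL_i^2$. Thus $\mathbb E_e\|\nabla\phi\|^{2n}\le Cs^{2n}$. Fubini's theorem and Jensen's inequality give

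$$\mathbb E_e\Big|N^{-1/2}\sum_ie_i\phi_i\Big|_K\le C\Big(N^{-1}\sum_iL_i^2\Big)^{1/2}. \tag{8}$$

The choice $\phi_i(\gamma)=f_\gamma(O_i)-P_Nf_\gamma$ proves the second claim. For the first, take $\phi_i(\gamma)=f_\gamma(O_i)-f_\gamma(O_i^\circ)$, where $(O_i^\circ)$ is an independent copy of the sample. Jensen's inequality, symmetry of the $\phi_i$, and Jensen's inequality over the $|e_i|$ give in turn

$$\mathbb E|\mathbb G_Nf_\bullet|_K\le\mathbb E\Big|\sum_i\frac{\phi_i}{\sqrt N}\Big|_K=\mathbb E\Big|\sum_i\frac{\operatorname{sign}(e_i)\phi_i}{\sqrt N}\Big|_K\le\sqrt{\frac\pi2}\;\mathbb E\Big|\sum_i\frac{e_i\phi_i}{\sqrt N}\Big|_K .$$

Apply (8) conditionally on both samples and take expectations. □

We use Lemma 3 in two ways. First, changing an index in $K$ by $o_p(1)$ changes either process by $o_p(1)$, even when the index depends on the data. Second, along a continuous path $p\mapsto\gamma(p)$, the processes $\mathbb G_Nf_{\gamma(p)}$ are tight in $C(\mathscr P)$ by Markov's inequality and the Arzelà–Ascoli theorem. The same holds for $\mathbb G_N^*f_{\gamma(p)}$ given almost every data sequence, because $P_NL^2\to PL^2$.

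**Proposition 1** (Local expansion)**.** *Let $\omega(p)$ be continuous on $\mathscr P$, and suppose $\omega(p)'X$ has a regular cutoff $\xi(p)$ at each $p\in\mathscr P$. Then $\xi(p)$ and the retained moment $M(p)$ are continuous.*

*Let $\tilde\omega$ and $\tilde p$ be random functions of $p$ with $\Delta:=\|\tilde\omega-\omega\|+|\tilde p-p|=o_p(1)$. Any sample threshold rules for $(\tilde\omega,\tilde p)$ satisfy $(\tilde\xi,\tilde M)=(\xi,M)+o_p(1)$, and*

$$A_N(\tilde\omega,\tilde p)-A(\omega,p)=(P_N-P)h-(\tilde\omega-\omega)'M+\xi(\tilde p-p)+o_p(1)\,(N^{-1/2}+\Delta). \tag{9}$$

*Proof.* Continuity is Lemma 2 with $P_j=P$. Choose constants $\varepsilon_N\to0$ such that $\sup_p\Delta\le\varepsilon_N$ with probability tending to one. By the strong law, almost surely the empirical law of $X$ converges weakly to its population law and $P_N\|X\|^2$ stays bounded.

Fix such a data sequence. Then $(\tilde\xi,\tilde M)-(\xi,M)\to0$ uniformly over $p$, over all pairs $(\tilde\omega,\tilde p)$ with $\Delta\le\varepsilon_N$, and over their threshold rules. Otherwise, compactness would give a sequence of counterexamples whose budgets converge to some $p_0\in\mathscr P$. Along it, Lemma 2 sends both $(\tilde\xi,\tilde M)$ and $(\xi,M)$ to $(\xi(p_0),M(p_0))$, a contradiction.

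The hinges $h$ and $\tilde h$ thus have the form $f_\gamma$, with indices that are $o_p(1)$ apart and lie in a fixed ball with probability tending to one. Lemma 3 gives $(P_N-P)(\tilde h-h)=o_p(N^{-1/2})$. Both bounds in (7) now take the form (9). □

### 2.2 Influence function and fitted root

*Proof of Theorem 1. Linear scores.* Let $X$ stack $xu$ and the entries of $xx'$, so that $P\|X\|^2<\infty$. Since $x(y-x'\bar\beta)=xu-xx'(\bar\beta-\beta)$, we can write

$$(\bar r'x)(y-x'\bar\beta)+\lambda\frac{(\bar r'x)^2}{a'\bar r}=\omega(\bar\beta,\bar r,\lambda)'X, \tag{10}$$

where $\omega$ is smooth on $\{a'\bar r>0\}$. Because $P[Y+\lambda Z]=P_N[\hat Y+\lambda\hat Z]=\lambda$,

$$F(\lambda,p)=A(\omega(\beta,r,\lambda),p),\qquad \hat F_N(\lambda,p)=A_N(\omega(\hat\beta,\hat r,\lambda),p).$$

*Population root.* By (6), $F(\cdot,p)$ is the maximum over rules of the affine functions $P[Y(1-R)]-\lambda P[ZR]$. Their slopes lie in $[-1,\mathrm T_p(Z)-1]$. Hence $F(\cdot,p)$ is continuous and strictly decreasing, with a unique zero. This zero is $\delta(p)$, since $F(\lambda,p)\le0$ exactly when every population ratio in (1) is at most $\lambda$.

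The integral defining $F$ is continuous in $p$. The signs of $F$ at $\delta(p)\pm\varepsilon$ therefore persist at nearby budgets, so $\delta$ is continuous. Proposition 1 now applies to the path $\omega(\beta,r,\delta(p))$, with $R=\mathbf 1\{W<\xi\}$. It shows that $\xi$ and $M$ are continuous, and hence so are $B$, $m$ and $m_u$. Also $B\ge1-\mathrm T_p(Z)>0$, so $\inf_{\mathscr P}B>0$.

*Influence function.* Hold $R$ fixed. The function $-\omega(\bar\beta,\bar r,\lambda)'M$ is minus the expectation of $R$ times (10). Using $Qr=a$ and $P[xu]=0$, its derivatives at $(\beta,r,\delta)$ are

$$\begin{aligned}
\text{in }\bar\beta:&\quad P[x(r'x)R]=a-m,\\
\text{in }\bar r:&\quad -P[xuR]-\frac{2\delta}{\mu}P[x(r'x)R]+\frac{\delta}{\mu}Ba=BG,\\
\text{in }\lambda:&\quad -B.
\end{aligned}\tag{11}$$

This function is homogeneous of degree one in $\bar r$, and its value at $(\beta,r,\delta)$ is $-P[WR]=F(\delta,p)=0$. Euler's relation gives $G'r=0$.

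The identities $\hat\beta-\beta=\hat Q^{-1}P_N[xu]$ and $\hat r-r=\hat Q^{-1}(Q-\hat Q)r$ show that both differences are $O_p(N^{-1/2})$, with

$$\hat\beta-\beta=P_N[Q^{-1}xu]+O_p(N^{-1}),\qquad \hat r-r=P_N[r-Q^{-1}x(r'x)]+O_p(N^{-1}). \tag{12}$$

The hinge $h=(\xi-W)_+$ has mean $(1-p)\xi$ and equals $(W-\xi)_++\xi-Y-\delta Z$. Since $a'Q^{-1}xu=Y$ and $G'r=0$,

$$h-Ph+(a-m)'Q^{-1}xu+BG'\{r-Q^{-1}x(r'x)\}=\Psi. \tag{13}$$

In particular, $P\Psi=0$.

Let $t=t(p)$ be random with $|t|\le N^{-1/4}$, and let $\tilde p$ be either $p$ or $p_N$. Apply (9) with $\tilde\omega=\omega(\hat\beta,\hat r,\delta+t)$. Taylor expansion of $\omega$ and (11)–(13) give

$$\hat F_N(\delta+t,\tilde p)=P_N\Psi-Bt+o_p(1)\,(N^{-1/2}+|t|). \tag{14}$$

Taking $t=0$ and $\tilde p=p$ proves the first line of (4).

*Gaussian limit.* By (3), $\Psi(p)/B(p)=f_{\gamma(p)}$ for a continuous path $\gamma$. Lemma 3 gives tightness of $\sqrt NP_N\Psi/B=\mathbb G_Nf_{\gamma(p)}$ in $C(\mathscr P)$. The multivariate central limit theorem identifies its limit as the stated Gaussian process. In particular, $P_N\Psi=O_p(N^{-1/2})$.

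*Fitted root.* Take $t=\pm N^{-1/4}$ in (14). With probability tending to one, for all $p\in\mathscr P$,

$$\hat F_N(\delta-N^{-1/4},p_N)>0>\hat F_N(\delta+N^{-1/4},p_N). \tag{15}$$

At budget $p_N$ a sample threshold rule can be chosen to be an indicator, so (6) becomes

$$\hat F_N(\lambda,p_N)=\max_{|S|=k}\big\{P_N[\hat Y\mathbf 1_S]-\lambda P_N[\hat Z\mathbf 1_{S^c}]\big\}.$$

If $\hat Z$ vanished on some $S^c$, so would $\hat Y$. The term for that $S$ would then be zero for every $\lambda$, contradicting (15). Thus all denominators are positive, and $\hat\delta$ is the zero of the strictly decreasing function $\hat F_N(\cdot,p_N)$. By (15), it lies within $N^{-1/4}$ of $\delta$.

On this event we may take $t=\hat\delta-\delta$ in (14), which gives

$$Bt=P_N\Psi+o_p(1)\,(N^{-1/2}+|t|).$$

Since $\inf B>0$, we obtain first $t=O_p(N^{-1/2})$ and then the second line of (4). The Gaussian limit transfers to $\sqrt N(\hat\delta-\delta)$. □

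### 2.3 Multipliers and coverage

**Lemma 4** (Atomless supremum)**.** *Let $H$ be a centered Gaussian process on $\mathscr P$ with unit variance, continuous paths and continuous covariance. Then $\sup_{\mathscr P}|H|$ has no atoms.*

*Proof.* Cover $\mathscr P$ by finitely many closed subintervals $I$, each containing a point $p_I$ such that $\rho(p)=\mathrm{Cov}\{H(p),H(p_I)\}\ge1/2$ on $I$. The process $H-\rho H(p_I)$ is independent of the standard-normal variable $H(p_I)$. Given that process, $\max_IH$ is strictly increasing in $H(p_I)$, so it has no atoms. The same holds for $\max_I(-H)$. A maximum of finitely many atomless variables is atomless. □

*Proof of Theorem 2. Population scores.* We have $\varphi_g(p)=f_{\gamma(p)}-\varphi_c$. By Theorem 1 and Assumption 2,

$$\sqrt N(\hat g-g)=\mathbb G_N\varphi_g+o_p(1).$$

The term $\varphi_c$ is square integrable and constant in $p$, so subtracting it preserves the tightness given by Lemma 3. The multivariate central limit theorem yields $\mathbb G_N\varphi_g\rightsquigarrow\mathbb G_g$ in $C(\mathscr P)$.

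Given almost every data sequence, $\mathbb G_N^*\varphi_g$ is likewise tight. It is centered Gaussian, with covariance equal to the sample covariance of $\varphi_g$. By the strong law, this covariance converges on a countable dense set of budgets. Hence $\mathbb G_N^*\varphi_g\rightsquigarrow\mathbb G_g$ conditionally, almost surely.

The Lipschitz bound on $f_\gamma$ also makes the functions $p\mapsto\mathrm{sd}_N\{\varphi_g(p)\}$ almost surely equicontinuous. They converge to the continuous function $\sigma_g$ on the dense set, and therefore uniformly.

*Fitted scores.* The indicator of the complement of $S^*$ is a sample threshold rule for $\hat W$ at budget $p_N$, with cutoff $\hat\xi$. Let $\hat M$ be its retained moment. Theorem 1 and Proposition 1 give

$$(P_NX,\hat M,\hat\delta,\hat\xi,p_N)=(PX,M,\delta,\xi,p)+o_p(1). \tag{16}$$

Since $x\hat u=xu-xx'(\hat\beta-\beta)$, the fitted form of (3) can be written $\hat\Psi/\hat B=f_{\hat\gamma(p)}$. The index $\hat\gamma$ is a fixed rational function of the vector on the left of (16), and $\gamma$ is the same function of its limit. The only divisions are by $\det\hat Q$, $\hat\mu$ and $\hat B$, whose limits are bounded away from zero. Therefore $\hat\gamma=\gamma+o_p(1)$.

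Lemma 3 now gives $\mathbb G_N^*(f_{\hat\gamma}-f_\gamma)=o_p(1)$, jointly over data and multipliers. The variable $\mathbb G_N^*(\hat\varphi_c-\varphi_c)$ has conditional variance at most $P_N(\hat\varphi_c-\varphi_c)^2=o_p(1)$. Thus $\mathbb G_N^*\hat\varphi_g=\mathbb G_N^*\varphi_g+o_p(1)$. By Markov's inequality, this remainder is also conditionally negligible, in probability. Because $\mathrm{sd}_N$ is a seminorm,

$$|\hat\sigma_g-\mathrm{sd}_N(\varphi_g)|\le(P_NL^2)^{1/2}\|\hat\gamma-\gamma\|+\{P_N(\hat\varphi_c-\varphi_c)^2\}^{1/2}=o_p(1).$$

*Coverage.* Let $J$ be the distribution function of $\sup_p|\mathbb G_g(p)|/\sigma_g(p)$. The map $p\mapsto\varphi_g(p)$ is continuous in $L^2(P)$, so Lemma 4 shows that $J$ is continuous. By the preceding steps, the distribution function of

$$\tau_N=\sup_p\sqrt N\,|\hat g(p)-g(p)|/\hat\sigma_g(p)$$

converges pointwise to $J$. The conditional distribution function defining $\hat q$ does so in probability.

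For small $\varepsilon>0$, choose $t_\pm$ with $J(t_\pm)=1-\alpha\pm\varepsilon$. Then $t_-\le\hat q\le t_+$ with probability tending to one. Every limit point of $\mathbb P(\tau_N\le\hat q)$ therefore lies within $\varepsilon$ of $1-\alpha$. Letting $\varepsilon\downarrow0$ completes the proof. □

## 3 Application to the Tipping Fraction

Theorem 1 solves (9) for the movement at a given budget. Solving it for the budget gives the expansion in Theorem 1 of the main article, Konrad and Kuschnig (2026a). They credit the case of a known score to Mafusalov, Shapiro, and Uryasev (2018).

Write $x=(w,z')'$. Let $\pi$ and $\eta$ be the projection coefficients of $w$ and $y$ on $z$, and let $b$ be the coefficient floor. With $\nu=(\eta,\pi,b)$, the support score is

$$q_\nu=(w-z'\pi)\{y-z'\eta-b(w-z'\pi)\}.$$

Suppose $Pq_\nu>0$ and $P(q_\nu<0)>0$. The concave function $p\mapsto\mathrm T_p(q_\nu)-Pq_\nu$ is then negative at $0$, zero at $1$ and positive just below $1$. Its unique zero in $(0,1)$ is the tipping fraction $p^\dagger$. Let $\hat p^\dagger$ be the corresponding sample zero for $q_{\hat\nu}$.

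**Corollary 1** (Tipping estimator)**.** *Suppose $P[\|x\|^2(y^2+\|x\|^2)]<\infty$ and $q_\nu$ has a regular cutoff $\xi$ at $p^\dagger$. Let $\hat\nu-\nu=P_N\varphi_\nu+o_p(N^{-1/2})$, with $\varphi_\nu$ centered and square integrable. Put*

$$\varphi_A=(\xi-q_\nu)_+-P(\xi-q_\nu)_+-P[\mathbf 1\{q_\nu<\xi\}\nabla_\nu q_\nu]'\varphi_\nu .$$

*Then $\xi>0$ and*

$$\sqrt N(\hat p^\dagger-p^\dagger)=-\mathbb G_N\varphi_A/\xi+o_p(1)\ \xrightarrow{d}\ \mathrm N(0,P\varphi_A^2/\xi^2).$$

*Proof.* The retained scores lie strictly below $\xi$ and have mean zero, so $\xi>0$. Let $X$ stack $xy$ and the entries of $xx'$. Then $q_\nu=\omega(\nu)'X$ with $\omega$ polynomial. Proposition 1 on $\mathscr P=\{p^\dagger\}$ gives, for random $|t|\le N^{-1/4}$,

$$A_N(\omega(\hat\nu),p^\dagger+t)=P_N\varphi_A+\xi t+o_p(1)\,(N^{-1/2}+|t|).$$

With probability tending to one, this is negative at $t=-N^{-1/4}$ and positive at $t=N^{-1/4}$. The function $A_N(\omega(\hat\nu),\cdot)$ is concave and vanishes at $1$. It therefore has exactly one interior zero, which lies between these two budgets. Set $t=\hat p^\dagger-p^\dagger$ and solve as for the fitted root. □
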